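# On the Necessity of Pointed Lagrange Multipliers in Closed Set-Valued Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** García-Castaño and Melguizo Padial proved that, under Slater's condition, every nondominated point of a set-valued convex program has a Lagrange multiplier which is a pointed closed convex process. We construct programs in which all the multipliers at a minimal point are pointed, and we determine the Banach spaces in which this can happen. Our ordering cones are closed, pointed and solid. Our programs satisfy Slater's condition and are closed, meaning that the value map has a closed epigraph. Given a non-zero Banach objective space $Y$ and a non-zero Banach constraint space $Z$, such a program exists for suitable cones if and only if $\dim Y\ge2$ and both duals are weak\*-separable. If $Y$ is reflexive, or is a space $C(T)$ with its usual order, the cones may be fixed in advance. The condition is then that $\dim Y\geq 2$ and that countably many positive functionals separate the points of each space. Examples show that the countability conditions are no longer necessary if either closedness of the program or completeness of the spaces is dropped.

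**AMS classification:** 90C29, 90C25, 90C48, 46B26.

## 1. Introduction

Lagrangian duality for set-valued programs has been developed with several kinds of dual variables. Continuous linear operators are the traditional choice, and they are adequate for weak minimal points [2]. In the lattice approach, maps with half-space values take their place [6]. The graph of an operator is a subspace, and a half-space contains a hyperplane, so both kinds of variables have a large linear part.

García-Castaño and Melguizo Padial proposed closed convex processes as multipliers at Pareto minimal points. Their first theorem [3] requires additional hypotheses, such as proper efficiency. In [4, Lemma 3.8 and Theorem 3.9] they obtained a multiplier at every nondominated point by using pointed processes, whose graphs contain no line at all. They have since treated nonconvex programs [5].

Pointedness is essential to the proofs in [4], but it is not shown there to be essential to the conclusion. In [4, Example 3.10] the supporting half-spaces fail to be multipliers, yet the zero operator is one. This leaves room for a stronger theorem in which the multiplier keeps some linear part.

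In this paper we show that no such theorem holds in general. We work with closed, pointed, solid cones and with closed programs satisfying Slater's condition. We construct programs in which the graph of no multiplier contains a line. For suitable cones, this is possible in Banach spaces exactly when the objective space has dimension at least two and both duals are weak\*-separable. For reflexive objective spaces and for $C(T)$ we also give the exact condition on prescribed cones. In particular, the phenomenon occurs with two objectives and any separable constraint space, whatever the cones.

The arguments are geometric. A point has only pointed multipliers precisely when a certain convex set generates a total order, that is, a semispace in the sense of Hammer [7]. Klee [8] described semispaces lexicographically, and Moore [10] studied those given by continuous functionals. Lexicographic multipliers for multiobjective programs appear in [9], and the repeated passage to a supporting hyperplane is the idea behind facial reduction [1]. We add two ingredients which, to our knowledge, are new. First, a total order generated by a *closed* convex subset of a Banach space has countable lexicographic length. Second, we build such sets so that they are compatible with given ordering cones.

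Section 2 fixes the notation. Section 3 gives conditions for the existence of non-pointed multipliers (Theorem 3.5). Section 4 contains the construction (Theorem 4.4), the characterization (Theorem 4.5), and a quadratic example in three variables (Theorem 4.6). Section 5 shows that closedness and completeness are both needed in Theorem 3.5. Section 6 states what remains open.

## 2. Preliminaries and Notation

All spaces are real. For a normed space $U$, we write $U^*$ for its dual and $B_U$ for its closed unit ball. Products carry the maximum norm. A *line* is a one-dimensional linear subspace. We put $\operatorname{cone}(A):=\{ta: t\ge0,\ a\in A\}$.

A convex cone $K\subset U$ is *pointed* if $K\cap(-K)=\{0\}$, and *solid* if it has interior points. The elements of $K^+:=\{f\in U^*: f\ge0\text{ on }K\}$ are called *positive*. If $K$ is closed and pointed, they separate the points of $U$.

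We call $K$ *countably separated* if countably many positive functionals separate the points of $U$. By the Lindelöf property, every closed pointed convex cone in a separable space is countably separated. So are the usual cones of $\ell^\infty$ and $L^\infty[0,1]$. Recall that $U^*$ is weak\*-separable if and only if some countable subset of $U^*$ separates points. Hence no cone is countably separated in a nonseparable Hilbert space, or in $\ell^\infty(I)$ with $I$ uncountable.

Let $(f_\alpha)_{\alpha<\lambda}\subset U^*$ be a family indexed by an ordinal which separates points. The *leading index* of $w\neq0$ is the least $\alpha$ with $f_\alpha(w)\ne0$. The *lexicographic cone* of the family is the set $\Pi$ of those $w\ne0$ for which this value is positive. It is convex, and $U$ is the disjoint union of $\Pi$, $-\Pi$ and $\{0\}$.

A *closed convex process* $\Delta:Z\rightrightarrows Y$ is a set-valued map whose graph is a closed convex cone. It is *pointed* if its graph is. As in [4], $P(Z,Y)$ denotes the set of closed convex processes with domain $Z$.

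## 3. Problem Formulation and Non-Pointed Lagrange Multipliers

We first express the multiplier property as the disjointness of two convex sets. We then prove the countability lemma and deduce the main result of the section, Theorem 3.5.

Throughout, $X$, $Y$, $Z$ are non-zero normed spaces, and **the ordering cones $Y_+\subset Y$ and $Z_+\subset Z$ are closed, convex, pointed and solid**. We write $W:=Z\times Y$ and $K:=Z_+\times Y_+$. A *program* is a problem
$$
\text{Min } F(x)\quad\text{such that}\quad x\in\Omega,\quad G(x)\cap(-Z_+)\ne\emptyset. \tag{P}
$$
Here $\Omega\subset X$ is convex, the maps $F:\Omega\rightrightarrows Y$ and $G:\Omega\rightrightarrows Z$ have non-empty values, and $F+Y_+$ and $G+Z_+$ have convex graphs. **Every program is required to satisfy Slater's condition**: $G(x)$ meets $-\operatorname{int}Z_+$ for some $x\in\Omega$.

The value map $V$ sends $z$ to the union of the sets $F(x)$ with $z\in G(x)+Z_+$. Its epigraph is the convex set
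$$
\operatorname{Graph}(V+Y_+)=\bigcup_{x\in\Omega}\big(G(x)\times F(x)\big)+K .
$$

**Definition 3.1** ([4]). A point $y_0$ is a *nondominated point* of a set $A\subset Y$ if $y_0\in\operatorname{cl}A$ and $y_0\notin A+(Y_+\setminus\{0\})$. It is *minimal* if also $y_0\in A$. The nondominated and minimal points of (P) are those of $V(0)$. A closed convex process $\Delta$ is a *Lagrange multiplier* at a nondominated point $y_0$ of (P) if $y_0$ is a nondominated point of
$$\Psi(\Delta):=\bigcup_{x\in\Omega}\big(F(x)+\Delta(G(x)+Z_+)\big).$$

**Definition 3.2.** The program is *closed* if $\operatorname{Graph}(V+Y_+)$ is closed. A nondominated point *forces pointedness* if every Lagrange multiplier $\Delta\in P(Z,Y)$ at that point is pointed.

For instance, a program with compact $\Omega$ and continuous single-valued $F$ and $G$ is closed.

Given a nondominated point $y_0$, set
$$
E:=\operatorname{Graph}(V+Y_+)-(0,y_0),\qquad D:=E+\{0\}\times(Y_+\setminus\{0\}),\qquad J(z,y):=(z,-y).
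$$
The sets $E$ and $D$ are convex and stable under addition of $K$, so they have interior points. Moreover $D\subset E\subset\operatorname{cl}D$ and $0\notin D$. If the program is closed, then $0\in E$.

**Lemma 3.3.** *Let $y_0$ be a nondominated point of a program.*

1. *A closed convex process $\Delta$ is a Lagrange multiplier at $y_0$ if and only if $J(\operatorname{Graph}\Delta)\cap D=\emptyset$.*
2. *If a closed subspace $N\subset W$ misses $D$, there is a Lagrange multiplier $\Delta\in P(Z,Y)$ at $y_0$ whose graph contains $J(N)$.*
3. *The point $y_0$ forces pointedness if and only if $D$ meets every line. In that case every multiplier at $y_0$ is pointed, whatever its domain.*

*Proof.* (1) Since $0\in\Delta(0)$, we have $V(0)\subset\Psi(\Delta)$, so $y_0\in\operatorname{cl}\Psi(\Delta)$. Thus $\Delta$ fails to be a multiplier exactly when there are $x\in\Omega$ and $(z,y)\in\operatorname{Graph}\Delta$ with
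$$z\in G(x)+Z_+,\qquad -y\in F(x)-y_0+(Y_+\setminus\{0\}).$$
The existence of such an $x$ is equivalent to $(z,-y)\in D$.

(2) As $D$ has interior points, some non-zero $f=(z^*,y^*)\in W^*$ vanishes on $N$ and is non-negative on $D$. Then $f\in K^+$ and $f\ge0$ on $E$. By Slater's condition, $E$ contains a point $(z_1,y_1)$ with $z_1\in-\operatorname{int}Z_+$. If $y^*=0$, then $z^*\neq0$ and $f(z_1,y_1)<0$, which is impossible. So, after rescaling $f$, there is $u\in Y$ with $y^*(u)>\|u\|$. Define $\Delta$ by the cone of Bishop–Phelps type
$$
\operatorname{Graph}\Delta:=\{w\in W: f(Jw)+\operatorname{dist}(Jw,N)\le0\}.
$$
This closed convex cone contains $J(N)$. It has $(0,u)$ as an interior point, so $\Delta\in P(Z,Y)$. On $D$ we have $f\ge0$ and $\operatorname{dist}(\cdot,N)>0$, so (1) applies.

(3) This follows from (1) and (2). ∎

**Lemma 3.4.** *Let $C$ be a closed convex subset of a Banach space $U$. Assume that $C\cap(-C)=\{0\}$ and that $C\setminus\{0\}$ meets every line. Then $\Pi:=\operatorname{cone}(C)\setminus\{0\}$ is the lexicographic cone of a separating family $(f_\alpha)_{\alpha<\lambda}\subset U^*$ with $\lambda$ countable. In particular, $\Pi\subset A+\Pi$ for some countable set $A\subset\Pi$.*

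*Proof.* The closed sets $mC$, $m\in\mathbb N$, increase to $\operatorname{cone}(C)$, and $U$ is the disjoint union of $\Pi$, $-\Pi$ and $\{0\}$.

*Step 1: the functionals.* Let $L\ne\{0\}$ be a closed subspace. It is covered by the sets $\pm m(C\cap L)$, so $C\cap L$ has interior points in $L$ by Baire's theorem. The origin is not one of them. Hence some $f\in U^*$ is non-zero on $L$ and non-negative on $C\cap L$. If $w\in L$ and $f(w)>0$, then $-w\notin\Pi$, and so $w\in\Pi$.

Put $U_0:=U$. If $U_\alpha\neq\{0\}$, choose $f_\alpha$ in this way for $L=U_\alpha$, and put $U_{\alpha+1}:=U_\alpha\cap\ker f_\alpha$. Take intersections at limit ordinals. Let $\lambda$ be the first ordinal with $U_\lambda=\{0\}$. Then $(f_\alpha)_{\alpha<\lambda}$ separates points and has lexicographic cone $\Pi$. Choose unit vectors $x_\alpha\in U_\alpha$ with $f_\alpha(x_\alpha)>0$.

*Step 2: a uniform inclusion.* For each $\alpha<\lambda$ there is $m_\alpha\in\mathbb N$ such that
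$$
x_\alpha+2B_{U_{\alpha+1}}\subset m_\alpha C. \tag{3.1}
$$
Indeed, $C\cap U_{\alpha+1}$ has interior points in $U_{\alpha+1}$, trivially so if this space is $\{0\}$. Thus $u+2B_{U_{\alpha+1}}\subset mC$ for some $u\in U_{\alpha+1}$ and $m\in\mathbb N$. Since $x_\alpha-u\in\Pi$, we have $x_\alpha-u\in m'C$ for some $m'\in\mathbb N$. Adding gives (3.1) with $m_\alpha=m+m'$.

*Step 3: countability.* Suppose that $\lambda\ge\omega_1$. Then there are $m\in\mathbb N$ and countable ordinals $\alpha_1<\alpha_2<\cdots$ with $m_{\alpha_i}=m$ for all $i$. Choose $\gamma<\omega_1$ above all of them. By (3.1),
$$x_{\alpha_i}-x_{\alpha_{i+1}}-x_\gamma\in mC\qquad(i\geq1).$$
Averaging over $i=1,\dots,n$ gives
$$\tfrac1n\,(x_{\alpha_1}-x_{\alpha_{n+1}})-x_\gamma\in mC .$$
Since $C$ is closed, $-x_\gamma\in mC$. This contradicts $x_\gamma\in\Pi$.

Finally, if $w\in\Pi$ has leading index $\alpha$, then $w-x_\alpha/n\in\Pi$ for large $n$. So we may take $A:=\{x_\alpha/n:\alpha<\lambda,\ n\ge1\}$. ∎

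**Theorem 3.5.** *Let $Y$ and $Z$ be Banach spaces, and assume that $Y_+$ or $Z_+$ is not countably separated. Let $y_0$ be a nondominated point of a closed program. Then, for every $d\in\mathbb N$, there is a Lagrange multiplier $\Delta\in P(Z,Y)$ at $y_0$ whose graph contains a subspace of dimension $d$.*

*Proof.* Suppose not. By Lemma 3.3(2), among the finite-dimensional subspaces missing $D$ there is one, $N$, of largest dimension. Put $\widehat D:=\bigcup_{t>0}tD$. Convexity of $E$ and the definition of $D$ give
$$
\widehat D+\operatorname{cone}(E)\subset\widehat D\subset\operatorname{cone}(E). \tag{3.2}
$$
We have $0\notin\widehat D+N$. If $w\notin N$, then $N+\mathbb Rw$ meets $D$. Hence $W$ is the disjoint union of $\widehat D+N$, $-(\widehat D+N)$ and $N$. By (3.2), $\operatorname{cone}(E)$ misses the second of these sets.

Let $Q:W\to W/N$ be the quotient map, and put $C:=Q(E\cap B_W)$. This convex set is closed, because the sum of a closed bounded set and a finite-dimensional subspace is closed. Since $0\in E$, we have $\operatorname{cone}(E\cap B_W)=\operatorname{cone}(E)$. Therefore $0\in C$ and $\operatorname{cone}(C)\setminus\{0\}=Q(\widehat D)$, so $C$ satisfies the hypotheses of Lemma 3.4. We obtain a sequence $(v_n)\subset\widehat D$ with
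$$
\widehat D+N\subset\bigcup_n\,(v_n+\widehat D+N)\subset\bigcup_{n,m}A_{n,m},\qquad A_{n,m}:=v_n+mE+mB_N .
$$

Each $A_{n,m}$ is convex, and it is closed because $B_N$ is compact. By (3.2) it lies in $\widehat D+N$, so it misses the origin. Choose $\phi_{n,m}\in W^*$ strictly positive on $A_{n,m}$. Since $A_{n,m}+K\subset A_{n,m}$, we have $\phi_{n,m}\in K^+$.

The common kernel of these functionals misses $\pm(\widehat D+N)$, so it lies in $N$. Finitely many further elements of $K^+$ separate the points of $N$. Thus $K$ is countably separated. By restriction, so are $Y_+$ and $Z_+$, a contradiction. ∎

For separable objective spaces there is a simpler argument. It needs no completeness and gives a large linear part.

**Proposition 3.6.** *Let $Y$ be separable, and let $y_0$ be a nondominated point of a closed program. There are a sequence $(\phi_n)\subset K^+$ and a Lagrange multiplier in $P(Z,Y)$ at $y_0$ whose graph contains $J(\bigcap_n\ker\phi_n)$. In particular, if $y_0$ forces pointedness, then $Z_+$ is countably separated.*

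*Proof.* If $y\in Y_+\setminus\{0\}$, then $(0,-y)\notin E$. Hence some $\phi\in W^*$ satisfies $\phi\ge-1$ on $E$ and $\phi(0,y)>1$. It is positive because $K\subset E$. By the Lindelöf property, countably many of the open sets $\{y':\phi(0,y')>1\}$ cover $Y_+\setminus\{0\}$. At each point of $D$, one of the corresponding functionals is strictly positive. Now apply Lemma 3.3(2). ∎

## 4. Programs with Only Pointed Multipliers

We now construct programs for which $D$ meets every line. The main difficulty is to make $E$ both closed and stable under addition of $K$. We begin with a criterion that will be used three times.

**Lemma 4.1.** *Let $\Pi$ be the lexicographic cone of a separating family $(f_\alpha)_{\alpha<\lambda}\subset W^*$, and let $C\subset W$ be convex. Assume that:*

- *(a) $f_0=(0,y^*)$ with $y^*\ne0$;*
- *(b) for every $w\in\Pi$ there is $y\in Y_+\setminus\{0\}$ with $w-(0,y)\in\Pi$;*
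- *(c) $0\in C$, $C+K\subset C$ and $\operatorname{cone}(C)=\Pi\cup\{0\}$.*

*Let $(G,F):X\to W$ be a continuous linear map which sends a convex set $\Omega$ onto $C$. Then these data satisfy Slater's condition, $\operatorname{Graph}(V+Y_+)=C$, and $0$ is a minimal point which forces pointedness.*

One can always take $X=W$, $\Omega=C$ and $(G,F)$ the identity.

*Proof.* Let $e\in\operatorname{int}Z_+$ and $y^*(u)>0$. Then $(-e,u)\in\Pi$, so a positive multiple of it lies in $C$. This is Slater's condition.

We have $\operatorname{Graph}(V+Y_+)=C+K=C$ and $0\in V(0)$. Since $K\subset C$ and $C\cap(-C)=\{0\}$, the point $0$ is minimal.

Every line contains some $w\in\Pi$. With $y$ as in (b), we have $t(w-(0,y))\in C=E$ for some $t>0$. Hence $tw\in D$, and Lemma 3.3(3) applies. ∎

**Definition 4.2.** A *flag* of $Y_+$ is a sequence $(y_j^*)_{j\ge0}\subset Y^*$ such that:

- (F1) each $y_j^*$ lies in the norm closure of $(Y_+)^++\operatorname{span}\{y_i^*:i<j\}$;
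- (F2) any finitely many $y_j^*$ have a common zero in $Y_+\setminus\{0\}$;
- (F3) $\bigcap_j\ker y_j^*$ is either $\{0\}$ or a line $\mathbb Rv$ with $v\in Y_+$.

Zero terms and repetitions are allowed.

**Lemma 4.3.** *A countably separated cone $Y_+$ has a flag in each of the following cases:*

1. *$Y$ is a reflexive Banach space;*
2. *$Y=\mathbb R\times Y'$ and $Y_+=\mathbb R_+\times Y'_+$;*
3. *$Y=C(T)$ with its usual cone, where $T$ is a compact Hausdorff space.*

*Proof.* (1) A convergent series, with positive weights, of separating positive functionals gives $\theta\in Y^*$ with $\theta>0$ on $Y_+\setminus\{0\}$. By reflexivity, $Y^*$ is norm separable. Let $(g_j)_{j\geq0}$ be a dense sequence in $(Y_+)^+$ in which every term occurs infinitely often.

We proceed by recursion. Suppose that $K_j:=Y_+\cap\bigcap_{i<j}\ker y_i^*$ is not $\{0\}$. On the non-empty closed convex set $\Theta_j:=\{y\in K_j:\theta(y)=1\}$, the convex function $g_j+\|\cdot\|/(j+1)$ is non-negative and coercive. So it attains its minimum $c_j\ge0$ at some point $b_j$.

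By the subdifferential sum rule, there is $h_j\in Y^*$ with $\|h_j\|\le1/(j+1)$ such that $g_j+h_j$ attains its minimum over $\Theta_j$ at $b_j$, with the same value $c_j$. Put
$$y_j^*:=g_j+h_j-c_j\theta .$$
This functional is non-negative on $K_j$ and vanishes at $b_j$. The recursion therefore continues, and (F2) holds.

By the bipolar theorem, $y_j^*$ lies in the weak\* closure of the convex cone in (F1). By reflexivity, this is its norm closure.

Finally, let $y\in\bigcap_j\ker y_j^*$ with $\theta(y)\ge0$. Then $g_j(y)\ge-\|y\|/(j+1)$ for all $j$. The choice of $(g_j)$ shows that every positive functional is non-negative at $y$, so $y\in Y_+$. In particular, $\theta(y)=0$ implies $y=0$. Thus $\theta$ is injective on the common kernel, and (F3) follows.

(2) Let $(g_j)$ be a separating sequence of positive functionals. Put $y_j^*(t,y'):=g_j(0,y')$ and $v:=(1,0)$.

(3) If $T$ has an isolated point, (2) applies. Otherwise $T$ is uncountable. Let $(\mu_j)$ be a separating sequence of positive Radon measures, and choose $t\in T$ with $\mu_j(\{t\})=0$ for all $j$. Choose open neighbourhoods $O_k$ of $t$ with $\mu_j(O_k)\le1/k$ for $j\le k$.

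The restrictions of the $\mu_j$ to the sets $T\setminus O_k$ are positive. They separate points, because they converge in norm to $\mu_j$ as $k\to\infty$. Any finitely many of them vanish at a non-zero non-negative function supported near $t$. Hence any enumeration of them is a flag. ∎

**Theorem 4.4.** *Assume that $\dim Y\ge2$, that $Y_+$ has a flag, and that $Z_+$ is countably separated. Then there is a closed program, with $F$ and $G$ continuous and linear, having a minimal point which forces pointedness.*

*Proof.* Let $(y_j^*)$ be a flag, and let $(z_j^*)_{j\geq 0}\subset(Z_+)^+$ separate points. We may assume that all these functionals have norm at most $1$. Since $\dim Y\ge2$, (F3) shows that some $y_j^*$ is non-zero. Deleting the initial zero terms, we may assume $y_0^*\ne0$. Put
$$f_{2j}:=(0,y_j^*),\qquad f_{2j+1}:=(z_j^*,0).$$
If the common kernel in (F3) is a line $\mathbb Rv$, choose $f_\omega\in K^+$ with $f_\omega(0,v)=1$. Otherwise put $f_\omega:=0$. The family $(f_\alpha)_{\alpha\le\omega}$ separates points. Let $\Pi$ be its lexicographic cone.

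Condition (a) of Lemma 4.1 is clear. Condition (b) follows from (F2) when the leading index of $w$ is finite. Otherwise $w=(0,tv)$ with $t>0$, and we take $y=tv/2$.

To obtain (c), we construct for each $n\ge2$ a *positive* functional
$$
\phi_n=\sum_{j=0}^n c_{n,j}f_j+nf_\omega+h_n
$$
such that
$$
\|h_n\|\le1,\qquad c_{n,n}\ge n^2,\qquad c_{n,j}\ge n\,c_{n,j+1}\quad(j<n). \tag{4.1}
$$
By (F1) and the positivity of the $z_j^*$, for every $j$ and every $M>0$ the cone $K^+$ contains a functional
$$Mf_j+\sum_{i<j}a_if_i+h,\qquad \|h\|\le\frac1{n+1}.$$
Start with $nf_\omega$, and add one such functional for each $j=n,n-1,\dots,0$, in this order. At step $j$, choose $M$ so large that the resulting coefficient of $f_j$ satisfies (4.1). Later steps do not change that coefficient. The result is $\phi_n$.

Let $w\in\Pi$ have finite leading index $j$. For $n\ge \max\{j,2\}$, (4.1) gives
$$
\phi_n(w)\ge c_{n,j}\Big(f_j(w)-\frac{\|w\|}{n-1}\Big)-n|f_\omega(w)|-\|w\| .
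$$
Since $c_{n,j}\ge n^2$, this tends to $+\infty$. If the leading index is $\omega$, then $\phi_n(w)\ge nf_\omega(w)-\|w\|$, which also tends to $+\infty$. Define
$$C:=\{w\in W:\phi_n(w)\ge-1\text{ for all }n\geq2\}.$$
This set is closed and convex, contains $0$, and satisfies $C+K\subset C$. For $w\in\Pi$, the limit $\phi_n(w)\to+\infty$ shows that $C$ contains a positive multiple of $w$ and no positive multiple of $-w$. Thus (c) holds, and Lemma 4.1 finishes the proof. ∎

Combining the two directions gives the main result of the paper.

**Theorem 4.5.** *Let $Y$ and $Z$ be non-zero Banach spaces.*

1. *There exist closed, pointed, solid convex cones $Y_+$, $Z_+$ and a closed program with a minimal point that forces pointedness if and only if $\dim Y\ge2$ and both $Y^*$ and $Z^*$ are weak\*-separable.*
2. *Let such cones be given. Assume that $Y$ is reflexive, or that $Y=C(T)$ with its usual cone. Then a closed program with a minimal point that forces pointedness exists if and only if $\dim Y\ge2$ and both cones are countably separated.*

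*Proof.* Suppose that a minimal point of a closed program forces pointedness. By Theorem 3.5, both cones are countably separated, so both duals are weak\*-separable. If $\dim Y=1$, the functional $f$ in the proof of Lemma 3.3(2), with $N=\{0\}$, is strictly positive on $D$. Its kernel contains a line, contradicting Lemma 3.3(3). This proves necessity in both parts.

Sufficiency in (2) follows from Lemma 4.3 and Theorem 4.4.

For sufficiency in (1), let $U$ be any non-zero Banach space with weak\*-separable dual. Write $U=\mathbb R\times U'$, up to isomorphism, and let $(g_j)\subset B_{(U')^*}$ separate the points of $U'$. The cone $\{(t,u):t\ge\|u\|\}$ is closed, pointed and solid. It is countably separated by the functionals $t$ and $t+g_j(u)$.

Give $Z$ such a cone. Write $Y=\mathbb R\times Y'$, give $Y'$ such a cone $Y'_+$, and put $Y_+:=\mathbb R_+\times Y'_+$. Now apply Lemma 4.3(2) and Theorem 4.4. ∎

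**Remark 1.** Multipliers do exist in these programs, by [4] or by Lemma 3.3(2). However, the graph of a multiplier cannot be described by fewer than $\dim Y+\dim Z$ linear inequalities in finite dimension, or by finitely many in infinite dimension. In particular, the sequence in Proposition 3.6 cannot in general be replaced by a finite family. Likewise, in the dual program of [4, Section 4], only pointed processes attain the value $y_0$.

If the constraint cone may be chosen, three variables and quadratic maps suffice. The chain of quadratic terms below follows a familiar pattern in degenerate conic systems; compare [11].

**Theorem 4.6.** *Let $Z$ be a normed space with $\dim Z\ge3$ and weak\*-separable dual, and let $Y=\mathbb R^2$ and $Y_+=\mathbb R^2_+$. There are a closed, pointed, solid convex cone $Z_+$ and vectors $e,q,p\in Z_+$ such that*
$$
\Omega=[0,1]^3,\qquad F(x)=(x_1^2,\,-x_3),\qquad G(x)=-x_1e+x_2^2\,q+(x_3^2-x_2)\,p
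$$
*define a closed program in which $0$ is a minimal point that forces pointedness.*

*Proof.* Choose linearly independent vectors $e,q,p$ and a closed complement $Z'$ of their span. Let $(z_j^*)_{j\ge1}\subset B_{Z^*}$ separate points. For $z=ae+bq+cp+z'$ with $z'\in Z'$, put
$$
\hat z(t):=a+\sum_{j\ge1}2^{-j}z_j^*(z')\,t^j+(b+ct)\exp(-1/t),\qquad 0<t\le1 .
$$
If the power series, including its constant term $a$, is non-zero, then $\hat z(t)/\hat q(t)$ tends to $+\infty$ or $-\infty$ as $t\downarrow0$. Otherwise $a=0$, $z'=0$, and this quotient equals $b+ct$. In particular, the linear map $z\mapsto\hat z$ is injective. It is also bounded for the supremum norm. Hence $Z_+:=\{z:\hat z\ge0\}$ is a closed pointed convex cone with $e\in\operatorname{int}Z_+$ and $p,q\in Z_+$.

The maps $F$ and $G$ are convex and continuous, and $G(1,0,0)=-e$. So we have a closed program. If $x$ is feasible and $F(x)\le0$, then $x_1=0$ and $x_2^2+(x_3^2-x_2)t\le0$ on $(0,1]$. This gives $x_2=0$ and then $x_3=0$. Thus $0=F(0)$ is minimal.

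Take a line spanned by $w=(z,y)$, where $y=(y_1,y_2)$. We may rescale $w$ by any non-zero real number. By Lemma 3.3(3), it suffices to find $s>0$ and $x\in\Omega$ with
$$sz-G(x)\in Z_+,\qquad sy-F(x)\in Y_+\setminus\{0\}.$$
If $z=0$ and $y_1=0$, rescale so that $y_2=1$, and take $x=0$. In the other three cases, our choice of $x$ gives $sy-F(x)=(0,sy_2+\sqrt s)$, which is as required for small $s$.

- If $y_1\ne0$, rescale so that $y_1=1$, and take $x=(\sqrt s,0,\sqrt s)$. Then $sz-G(x)=\sqrt s\,e+s(z-p)\in Z_+$ for small $s$.
- If $y_1=0$ and $z\notin\mathbb Rp$, rescale so that $\hat z\ge\hat q$ on some interval $(0,\delta]$, and take $x=(0,\sqrt s,\sqrt s)$. Then $sz-G(x)=s(z-q)+(\sqrt s-s)p$. The corresponding function is non-negative on $(0,\delta]$ for $s\le1$. It is non-negative on $[\delta,1]$ for small $s$, because $\hat p$ has a positive lower bound there.
- If $y_1=0$ and $z\in\mathbb Rp\setminus\{0\}$, rescale so that $z=p$, and take $x=(0,0,\sqrt s)$. Then $sz-G(x)=0$. ∎

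## 5. The Role of Closedness and Completeness

In this section we show that Theorem 3.5, and with it the necessity in Theorem 4.5(1), fails without either hypothesis. First, closedness of the program cannot be replaced by closedness of $\Omega$ and continuity of the maps.

**Example 5.1.** Let $Z$ be any non-zero Banach space with any closed, pointed, solid convex cone. Let $Y=\mathbb R^2$ and $Y_+=\mathbb R_+^2$. Consider the family on $W$ consisting of $y_1$, then the elements of $(Z_+)^+$ in some well-ordering, and finally $y_2$. Let $\Pi$ be its lexicographic cone, and put $C:=\Pi\cup\{0\}$. All the functionals are positive, so $K\subset C$. Conditions (a)–(c) of Lemma 4.1 hold, with $y=(0,\varepsilon)$ in (b) for small $\varepsilon>0$.

Put $I:=\Pi\cap B_W$ and $X:=\ell^1(I)$. Let $\Omega$ be the positive cone of $X$, and define
$$(G,F)(x):=\sum_{w\in I}x_w\,w .$$
Clearly the image of $\Omega$ contains $C$. Conversely, let $x\in\Omega\setminus\{0\}$, and let $\alpha$ be the least leading index of a vector in the support of $x$. Then $f_\alpha$ is positive at $(G,F)(x)$, and the earlier functionals vanish there. Hence the image of $\Omega$ is $C$.

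By Lemma 4.1, the point $0$ forces pointedness. Here $\Omega$ is a closed cone in a Banach space, the maps are continuous and linear, and no countability condition has been imposed on $Z_+$.

For completeness we need a family of finite sets of countable ordinals. It is a weak form of the families obtained from Todorcevic's subadditive $\rho$-functions [12], and we include a direct construction.

**Lemma 5.2.** *There are finite sets $R_\gamma(n)\subset[0,\gamma]$, for $\gamma<\omega_1$ and $n\ge2$, such that:*

1. *$0,\gamma\in R_\gamma(n)$, $|R_\gamma(n)|\le n$, and $|R_\gamma(n)|/n\to0$ as $n\to\infty$;*
2. *if $\beta\in R_\gamma(n)$, then $R_\beta(n)\subset R_\gamma(n)$;*
3. *every $\alpha\le\gamma$ belongs to $R_\gamma(n)$ for all large $n$.*

*Proof.* Put $R_0(n):=\{0\}$. Given $\gamma>0$, list its predecessors as $\beta_1,\beta_2,\dots$, with repetitions if necessary, and set
$$A_k(n):=\{0,\gamma\}\cup\bigcup_{1\le j\le k}R_{\beta_j}(n).$$
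Let $k(n)$ be the largest $k\le n$ with $|A_k(n)|\le n/(k+1)$. The value $k=0$ always qualifies. By the induction hypothesis, $|A_k(n)|=o(n)$ for each fixed $k$, so $k(n)\to\infty$. Hence $R_\gamma(n):=A_{k(n)}(n)$ satisfies (1) and (3). Property (2) is inherited from the sets $R_{\beta_j}(n)$. ∎

**Example 5.3.** Let $Z=\mathbb R$ and $Z_+=\mathbb R_+$. Let $Y$ be the space of real functions on the ordinal interval $[2,\omega_1)$ that are constant outside a finite set, with the supremum norm and the pointwise order. The cone $Y_+$ is closed, pointed and solid. Every $y^*\in Y^*$ satisfies $\sum_\alpha|y^*(\mathbf 1_{\{\alpha\}})|\le\|y^*\|$, so it vanishes at all but countably many of these indicators. Thus $Y^*$ is not weak\*-separable. We show that, nevertheless, some closed program has a minimal point which forces pointedness.

Let $f_0(z,y)$ be the value that $y$ takes outside a finite set. Let $f_1(z,y):=z$, and $f_\alpha(z,y):=y(\alpha)$ for $2\le\alpha<\omega_1$. These functionals are positive, have norm one, and separate points. Let $\Pi$ be their lexicographic cone. Condition (a) of Lemma 4.1 holds. So does (b), with $y=\mathbf 1_{\{\beta\}}$ for any $\beta\geq2$ above the leading index of $w$. Define
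$$
\phi_{\gamma,n}:=\sum_{\beta\in R_\gamma(n)}n^{|R_\gamma(n)\cap[\beta,\gamma]|}f_\beta,\qquad
C:=\{w:\phi_{\gamma,n}(w)\ge-1\text{ for all }\gamma,n\}.
$$
The set $C$ is closed and convex, contains $0$, and satisfies $C+K\subset C$.

Let $w\in\Pi$ have leading index $\alpha$. Then $\phi_{\alpha,n}(w)=nf_\alpha(w)\to+\infty$, so $C$ contains no positive multiple of $-w$.

We claim that there is $n_0$ such that, for $n\ge n_0$ and all $\gamma$, either $\alpha\in R_\gamma(n)$ or $\phi_{\gamma,n}(w)=0$. For $\alpha=0$ this follows from Lemma 5.2(1). For $\alpha>0$, only finitely many $\beta$ satisfy $f_\beta(w)\ne0$, and all of them are at least $\alpha$. By Lemma 5.2(3), for large $n$ we have $\alpha\in R_\beta(n)$ for all these $\beta$. The claim now follows from Lemma 5.2(2).

When $\alpha\in R_\gamma(n)$, we have
$$
\phi_{\gamma,n}(w)\ge n^{|R_\gamma(n)\cap[\alpha,\gamma]|}\Big(f_\alpha(w)-\frac{\|w\|}{n-1}\Big).
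$$
So, after increasing $n_0$, we have $\phi_{\gamma,n}(w)\ge0$ for all $\gamma$ and all $n\ge n_0$. For $n<n_0$ we have $|\phi_{\gamma,n}(w)|\le n^{n+1}\|w\|$, uniformly in $\gamma$. Therefore a positive multiple of $w$ lies in $C$. This proves (c), and Lemma 4.1 gives the required closed program.

## 6. Conclusions

The multiplier theorem of García-Castaño and Melguizo Padial cannot in general be strengthened to give a multiplier whose graph contains even one line. For closed programs in Banach spaces, with closed, pointed, solid cones and Slater's condition, the obstruction is governed by countability. If one of the cones is not countably separated, there are multipliers with linear parts of arbitrarily large finite dimension. If both are countably separated, $\dim Y\ge2$, and $Y$ is reflexive or is $C(T)$ with its usual order, then some program has only pointed multipliers at a minimal point.

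Two questions remain open. The classification of the spaces is complete, but for a prescribed objective cone our construction needs a flag. Does Theorem 4.5(2) hold for every Banach space $Y$? Secondly, can the subspace in Theorem 3.5 always be chosen infinite-dimensional?
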